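\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

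\begin{document}

\title[Minimal bounded operators and moments]{Minimal bounded operators, moments of eigenspaces and generic minimizing diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a compact self-adjoint operator with a variable compact diagonal, Bottazzi and Varela described minimality and the subdifferential of the largest eigenvalue through the moments of the extreme eigenspaces. We determine exactly how far both results extend when the operator is bounded and the diagonals are replaced by any weak$^*$ closed space $\W$ of self-adjoint operators. In particular, the moment criterion is valid for all compact perturbations of a class $A_0+\W$ if and only if the compact elements of $\W$ are weak$^*$ dense in $\W$ and the class contains a compact operator. A two-sided estimate replaces the criterion in all other cases.

We also show that the extension is needed even for compact data. A generic compact self-adjoint operator has a unique minimizing diagonal, and this diagonal is not compact. The spectrum of the resulting minimal operator is an interval. Its endpoints are eigenvalues of infinite multiplicity, and the rest is singular continuous.
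\end{abstract}

\maketitle

\section{Introduction and preliminaries}

Let $H$ be a separable infinite-dimensional complex Hilbert space with a fixed orthonormal basis $\{e_j\}_{j\in\N}$. We write $\B$, $\K$ and $\B_1$ for the real Banach spaces of bounded, compact and trace class self-adjoint operators, and $\D\cong\ell^\infty$ for the diagonal elements of $\B$. Throughout, $\W$ is a weak$^*$ closed real subspace of $\B=\B_1^*$. An operator $A\in\B$ is \emph{minimal} if $\|A\|$ is equal to
\[
\delta(A)=\dist(A,\W).
\]
By weak$^*$ compactness, every class $A+\W$ contains a minimal operator. When $\W$ comes from a subalgebra, these operators generate shortest curves in homogeneous spaces of the unitary group \cite{DMR}.

For $\W=\D$, minimal matrices were characterized in \cite{ALRV} and minimal compact operators in \cite{BV13,BV23}. In \cite[Theorems 5 and 6]{BV24}, Bottazzi and Varela consider $A=A_0+\Diag(x)$ with $A_0\in\K$ and $x\in c_0$. They obtain the formula
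\begin{equation}\label{old1}
\partial\lmax(A)=m_{S_{\max}}
\end{equation}
for the subdifferential with respect to $x$, where $m_{S_{\max}}$ is the moment of the top eigenspace. When $\lmax(A)=-\lmin(A)$, they also show that
\begin{equation}\label{old2}
A\text{ is minimal}\iff 0\in\partial\lmax(A)+\partial(-\lmin)(A)\iff m_{S_{\max}}\cap m_{S_{\min}}\neq\emptyset .
\end{equation}

The same authors have since extended these results to C$^*$-subalgebras of $M_n(\C)$ \cite{BV26a} and to all real subspaces of Hermitian matrices \cite{BV26b}. In the latter setting the criterion reads
\begin{equation}\label{crit}
0\in\co\big(m_{S_+}\cup-m_{S_-}\big),\qquad S_\pm=\ker(A\mp\|A\|I).
\end{equation}
In infinite dimensions, Zhang and Jiang \cite{ZJ} characterized the compact operators that are minimal with respect to a C$^*$-algebra of compact operators. Vinokurov \cite{Vin} computed the subdifferential of $\lmax$ on the whole of $\B$, as a set of possibly non-normal states.

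Here we allow arbitrary $A\in\B$ and arbitrary $\W$, and we find the exact range in which eigenvectors still suffice. Our main result, Theorem \ref{range}, states that \eqref{crit} characterizes the non-zero minimal operators of $A_0+\K+\W$ if and only if
\[
\W\cap\K\text{ is weak$^*$ dense in }\W\qquad\text{and}\qquad A_0\in\K+\W .
\]
Under the first condition alone, a non-zero bounded operator is minimal if and only if it satisfies \eqref{crit} or its norm equals its distance to $\K+\W$ (Theorem \ref{char}). This contains \eqref{old2} and the matrix criteria of \cite{BV26a,BV26b}. The sufficiency is an $M$-ideal argument of a standard kind (see \cite{HWW}), and for diagonals and compact data the underlying duality is in \cite{BV13}. The necessity rests on Simons' inequality, in the spirit of the Petunin--Plichko theorem \cite{PP} and of Godefroy's work on boundaries \cite{God}.

Examples of compact operators without a compact minimizing diagonal appear in \cite{BV13,BV24}. We prove that this is the typical situation (Theorem \ref{generic}): outside a meagre set of $A_0\in\K$, no operator $A_0+\Diag(x)$ with $x\in c_0$ is minimal. There is instead a single minimizer $x\in\ell^\infty$. Theorem \ref{char} detects it, but infinitely many eigenvectors of each sign are required.

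The paper has three parts. Section \ref{sec:sub} finds the spaces $\W$ and the operators $A$ for which \eqref{old1} persists. Section \ref{sec:min} deals with minimality, and ends with a quantitative criterion valid for every $A\ne0$ and every $\W$. Section \ref{sec:gen} describes the generic minimizing diagonal.

We now fix the notation. The projection onto the span of $e_1,\dots,e_n$ is $P_n$, and $X^\pm$ are the positive and negative parts of $X\in\B$. We write $\sigma_e(A)$ for the essential spectrum, and $\lmax(A)$, $\lmin(A)$ for the extreme points of $\sigma(A)$. The corresponding eigenspaces $S_{\max}$, $S_{\min}$ may be zero. We set
\[
\delta_e(A)=\dist(A,\K+\W)\le\delta(A).
\]
If $\W_\perp\subset\B_1$ and $\W^\perp\subset\B^*$ are the annihilators of $\W$, the Hahn--Banach theorem gives
\begin{equation}\label{dual}
\begin{split}
\delta(A)&=\sup\{\tr(XA):X\in\W_\perp,\ \|X\|_1\le1\}\\
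&=\max\{\varphi(A):\varphi\in\W^\perp,\ \|\varphi\|\le1\}.
\end{split}
\end{equation}
By Dixmier's theorem (see \cite{HWW}), each $\varphi\in\B^*$ splits uniquely as
\begin{equation}\label{dix}
\varphi=\tr(X_\varphi\,\cdot)+\varphi_s,\qquad X_\varphi\in\B_1,\quad \varphi_s|_\K=0,
\end{equation}
and $\|\varphi\|=\|X_\varphi\|_1+\|\varphi_s\|$. Both summands are positive if $\varphi$ is. A state is \emph{singular} if it vanishes on $\K$.

Let $\W_*\subset\W^*$ be the space of weak$^*$ continuous functionals on $\W$. Its dual is $\W$, and its elements are the functionals $\Phi(X)=\tr(X\,\cdot)|_\W$ with $X\in\B_1$. The \emph{moment} and the \emph{joint numerical range} of a closed subspace $S\subset H$, with projection $P_S$, are
\begin{align*}
m_S&=\{\Phi(Y):Y\ge0,\ \tr Y=1,\ \ran Y\subset S\},\\
J_S&=\{\Phi(P_SYP_S):Y\ge0,\ \tr Y=1\}.
\end{align*}
In particular $m_{\{0\}}=\emptyset$. For $\W=\D$ we have $\W_*=\ell^1$ and $\Phi=\Diag$, and these are the sets used in \cite{BV23,BV24}. The symbol $\co$ always refers to finite convex combinations.

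\section{Subdifferential and moment in the bounded case}\label{sec:sub}

For a continuous convex function $g$ on $\B$, its subdifferential along $\W$ is
\[
\partial g(A)=\{f\in\W^*: g(A+W)-g(A)\ge f(W)\text{ for all }W\in\W\}.
\]
Let $m^e(A)$ be the set of restrictions to $\W$ of the singular states $\psi$ with $\psi(A)=\lmax(A)$. Singular states are the states of the Calkin algebra, so $m^e(A)\neq\emptyset$ exactly when $\lmax(A)\in\sigma_e(A)$. The following lemma is essentially known; compare \cite[Theorem 1.14 and Corollary 1.16]{Vin}.

\begin{lemma}\label{split}
For every $A\in\B$ we have $\partial\lmax(A)=\co\big(m_{S_{\max}}\cup m^e(A)\big)$.
\end{lemma}

\begin{proof}
A state $\varphi$ with $\varphi(A)=\lmax(A)$ satisfies $\lmax(A+W)\ge\lmax(A)+\varphi(W)$. This gives the inclusion $\supset$.

Conversely, by the Hahn--Banach theorem any $f\in\partial\lmax(A)$ has a linear extension $\varphi$ to $\B$ such that
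\[
\varphi(T)\le\lmax(A+T)-\lmax(A)\le\lmax(T),\qquad T\in\B .
\]
Hence $\varphi$ is a state, and $T=-A$ shows that $\varphi(A)=\lmax(A)$. Both summands in \eqref{dix} must then vanish at the positive operator $\lmax(A)I-A$. In particular $\ran X_\varphi\subset S_{\max}$. Normalizing the non-zero summands gives the required convex combination.
\end{proof}

\begin{theorem}\label{subd}
The following conditions on $\W$ are equivalent.
\begin{enumerate}
\item $\partial\lmax(A)\cap\W_*=m_{S_{\max}}$ for every $A\in\B$.
\item The same equality holds for every $A\in\K$.
\item No singular state is weak$^*$ continuous on $\W$.
\item The weak$^*$ closure of $\{W\in\W:\sigma_e(W)\subset[1,\infty)\}$ contains $0$.
\end{enumerate}
When they hold, $\partial\lmax(A)=m_{S_{\max}}$ if and only if $\lmax(A)\notin\sigma_e(A)$.
\end{theorem}

\begin{proof}
The implication (1)$\Rightarrow$(2) is trivial.

(2)$\Rightarrow$(3). For $A=-\Diag(1,\frac12,\frac13,\dots)$ we have $\lmax(A)=0$ and $m_{S_{\max}}=\emptyset$. On the other hand, every singular state restricts to an element of $\partial\lmax(A)$.

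(3)$\Rightarrow$(1). We have $m_{S_{\max}}\subset\W_*$ and $m^e(A)\cap\W_*=\emptyset$, and both sets are convex. So a convex combination as in Lemma \ref{split} belongs to $\W_*$ exactly when it gives no weight to $m^e(A)$. This also proves the last assertion.

(4)$\Rightarrow$(3). A singular state is at least $1$ on the set in (4).

(3)$\Rightarrow$(4). Suppose that (4) fails. The function $\lambda_e(T)=\max\sigma_e(T)$ is sublinear, so
\[
C=\{(W,t)\in\W\times\R:t\ge\lambda_e(W)\}
\]
is a convex cone. If a net $(W_\alpha,t_\alpha)$ in $C$ converged weak$^*$ to $(0,-1)$, then $W_\alpha/t_\alpha$ would tend to $0$ and eventually lie in the set in (4). Therefore $(0,-1)$ can be separated from $C$: there are $f\in\W_*$ and $c>0$ with $f(W)\le ct$ on $C$. Thus $f/c\le\lambda_e$ on $\W$. Extend $f/c$ to a linear functional $\psi\le\lambda_e$ on $\B$. Then $\psi$ is a singular state, contrary to (3).
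\end{proof}

\begin{corollary}
Let $\W=\D$. Then $\partial\lmax(A)\cap\ell^1=m_{S_{\max}}$ for every $A\in\B$. This is the whole subdifferential if and only if $\lmax(A)$ is an isolated eigenvalue of finite multiplicity.
\end{corollary}

\begin{proof}
The sequence $I-P_n$ shows that (4) holds.
\end{proof}

\begin{remark}
The proof of Lemma \ref{split} does not use that $\W$ is weak$^*$ closed. Along the compact diagonals it gives $m_{S_{\max}}$ if $\lmax(A)\notin\sigma_e(A)$, and $\co(m_{S_{\max}}\cup\{0\})$ otherwise. For compact $A$ this recovers \eqref{old1} when $\lmax(A)>0$, and shows that this restriction is necessary there.
\end{remark}

\section{The characterization of minimal bounded operators}\label{sec:min}

\subsection{Moments of eigenspaces}

\begin{definition}
A \emph{witness} of $A\in\B\setminus\W$ is an operator $X\in\W_\perp$ with $\|X\|_1\le1$ and $\tr(XA)=\delta(A)$.
\end{definition}

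The name comes from \cite{Rie}, but we reserve it for trace class operators. Witnesses have trace norm one, and they depend only on the class $A+\W$. The next lemma is the familiar complementarity relation of \cite{ALRV,BV13,ZJ}.

\begin{lemma}\label{compl}
Let $0\ne A\in\B$, and let $X\in\W_\perp$ with $\|X\|_1=1$. The following are equivalent.
\begin{enumerate}
\item[a)] $A$ is minimal and $X$ is a witness of $A$.
\item[b)] $\ran X^+\subset S_+$ and $\ran X^-\subset S_-$.
\item[c)] $AX=\|A\|\,|X|$.
\end{enumerate}
Consequently, $A$ satisfies \eqref{crit} if and only if it is minimal and has a witness.
\end{lemma}

\begin{proof}
Since $\tr(XA)\le\delta(A)\le\|A\|$, condition a) says that
\[
\|A\|-\tr(XA)=\tr\big(X^+(\|A\|I-A)\big)+\tr\big(X^-(\|A\|I+A)\big)
\]
vanishes. Both terms are non-negative, and they vanish exactly when b) holds. Clearly b) implies c), and c) implies a) on taking traces.

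Finally, \eqref{crit} means that $Y-Z\in\W_\perp$ for some positive $Y,Z$ with ranges in $S_+,S_-$ and $\tr(Y+Z)=1$. As $S_+\perp S_-$, this is b) for $X=Y-Z$.
\end{proof}

\begin{theorem}\label{char}
Suppose that $\W\cap\K$ is weak$^*$ dense in $\W$, and let $0\neq A\in\B$. Then $A$ is minimal if and only if it satisfies \eqref{crit} or $\|A\|=\delta_e(A)$.

Suppose in addition that $I\in\W$, that $\lmax(A)=-\lmin(A)$ and that $\delta_e(A)<\|A\|$; the last inequality is automatic for $A\in\K+\W$. Then the following are equivalent.
\begin{enumerate}
\item $0\in\partial\|\cdot\|(A)$.
\item $0\in\partial\lmax(A)+\partial(-\lmin)(A)$.
\item $m_{S_{\max}}\cap m_{S_{\min}}\ne\emptyset$.
\item $J_{S_{\max}}\cap J_{S_{\min}}$ contains a non-zero element.
\item $A$ is minimal.
\end{enumerate}
\end{theorem}

\begin{proof}
Each of the two alternatives implies minimality, by Lemma \ref{compl} and by $\delta_e(A)\le\delta(A)\le\|A\|$. Conversely, let $A$ be minimal with $\delta_e(A)<\|A\|$. Take $\varphi\in\W^\perp$ of norm one with $\varphi(A)=\|A\|$. The operator $X_\varphi$ annihilates $\W\cap\K$, and hence $\W$ by density. So $\varphi_s$ annihilates $\K+\W$, and
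\[
\|A\|=\tr(X_\varphi A)+\varphi_s(A)\le(1-\|\varphi_s\|)\,\|A\|+\|\varphi_s\|\,\delta_e(A).
\]
It follows that $\varphi_s=0$. Thus $X_\varphi$ is a witness, and \eqref{crit} holds.

In the second part, $S_+=S_{\max}$ and $S_-=S_{\min}$, and (1)$\Leftrightarrow$(5) holds by definition. If (5) holds, so does \eqref{crit}. Evaluating at $I$ shows that each moment has weight $\frac12$, which gives (3). Lemma \ref{split}, applied to $A$ and $-A$, gives $m_{S_{\max}}\subset\partial\lmax(A)$ and $-m_{S_{\min}}\subset\partial(-\lmin)(A)$. Hence (3) implies (2). If (2) holds, then for all $W\in\W$
\[
2\|A+W\|\ge\lmax(A+W)-\lmin(A+W)\ge\lmax(A)-\lmin(A)=2\|A\|,
\]
which is (5). Finally, $m_S\subset J_S\setminus\{0\}$, and every non-zero $f\in J_S$ has $f(I)>0$ and $f/f(I)\in m_S$. This proves (3)$\Leftrightarrow$(4).
\end{proof}

\begin{remark}
The criterion fails arbitrarily close to every operator with $\delta_e(A)=\|A\|>0$. Indeed, put $T=I-t\Diag(1,\frac12,\frac13,\dots)$ with $0<t<1$. Then $TAT-A$ is compact and $\|TAT\|\le\|A\|=\delta_e(TAT)$. So $TAT$ is minimal, with norm $\|A\|$. Its spaces $S_\pm$ are both zero, because $\|T\xi\|<\|\xi\|$ for $\xi\ne0$.
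\end{remark}

To prove that the density hypothesis is also necessary we use \emph{Simons' inequality} \cite{Sims}. Let $(f_n)$ be a uniformly bounded sequence of real functions on a set $\Omega$. Assume that $\sum_n t_nf_n$ attains its supremum on $\Omega$ whenever $t_n\ge0$ and $\sum_n t_n=1$. Then
\begin{equation}\label{simons}
\inf\Big\{\sup_\Omega g: g\in\co\{f_n:n\in\N\}\Big\}\le\sup_{\omega\in\Omega}\,\limsup_n f_n(\omega).
\end{equation}

\begin{theorem}\label{range}
Let $\W$ be any weak$^*$ closed subspace of $\B$, and let $A_0\in\B$. The following are equivalent.
\begin{enumerate}
\item A non-zero $A\in A_0+\K+\W$ is minimal if and only if $0\in\co(m_{S_+}\cup-m_{S_-})$.
\item $\W\cap\K$ is weak$^*$ dense in $\W$, and $A_0\in\K+\W$.
\end{enumerate}
\end{theorem}

\begin{proof}
If (2) holds, then $\delta_e$ vanishes on $A_0+\K+\W$, and Theorem \ref{char} gives (1).

Assume (1), and let $\Omega$ be the closed unit ball of $\W_\perp$. For every $A\in A_0+\K$, the function $X\mapsto\tr(XA)$ attains its supremum $\delta(A)$ on $\Omega$. This is trivial if $A\in\W$. Otherwise it follows from Lemma \ref{compl}, applied to a minimal operator in $A+\W$.

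Fix $T\in\W$ and define
\[
A_n=A_0+P_n(T-A_0)P_n\in A_0+\K,\qquad n\ge1 .
\]
This sequence is bounded and converges weak$^*$ to $T$. So the functions $f_n(X)=\tr(XA_n)$ are uniformly bounded on $\Omega$ and tend to $0$ pointwise. Their infinite convex combinations are given by operators in the closed affine space $A_0+\K$, and hence attain their suprema. Applying \eqref{simons} to the tails of $(f_n)$, we find
\[
C_N\in\co\{A_n:n\ge N\}\quad\text{with}\quad\delta(C_N)\to0 .
\]
Let $\varphi\in\W^\perp$. Then $|\varphi(C_N)|\le\|\varphi\|\,\delta(C_N)\to0$. Also $\varphi(C_N)=\tr(X_\varphi C_N)+\varphi_s(A_0)$, and $C_N\to T$ weak$^*$. Therefore
\[
\tr(X_\varphi T)+\varphi_s(A_0)=0 .
\]
Since $T\in\W$ was arbitrary, and may be $0$, we obtain
\begin{equation}\label{key}
\varphi_s(A_0)=0\quad\text{and}\quad X_\varphi\in\W_\perp\qquad\text{for all }\varphi\in\W^\perp .
\end{equation}

By \eqref{key}, the restriction map $\varphi\mapsto X_\varphi$ from $\B^*$ to $\K^*=\B_1$ carries the unit ball of $\W^\perp$ onto $\Omega$. So $\Omega$ is $\sigma(\B_1,\K)$-compact. By the Krein--\v Smulian theorem, $\W_\perp$ is $\sigma(\B_1,\K)$-closed. Its annihilator in $\K$ is $\W_0=\W\cap\K$, because $\W$ is weak$^*$ closed. The bipolar theorem now shows that $\W_0$ and $\W$ have the same annihilator in $\B_1$. That is, $\W_0$ is weak$^*$ dense in $\W$.

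The equality of the annihilators and \eqref{dual} also give $\dist(K,\W_0)=\delta(K)$ for $K\in\K$. Hence the natural map $\K/\W_0\to\B/\W$ is isometric. Its range is then closed, so $\K+\W$ is norm closed. A functional $\varphi$ that vanishes on $\K+\W$ equals $\varphi_s$, and so vanishes at $A_0$ by \eqref{key}. Thus $A_0\in\K+\W$.
\end{proof}

\begin{corollary}
Consider the property that \eqref{crit} characterizes the non-zero minimal operators of $\K+\W$.
\begin{enumerate}
\item It holds for every completion problem, that is, when $\W$ consists of the operators whose matrices are supported in a given symmetric subset of $\N\times\N$.
\item For finite-dimensional $\W$, it holds if and only if $\W\subset\K$.
\item For the self-adjoint part of a von Neumann algebra $\mathcal M\ni I$, it holds if and only if $\mathcal M$ is unitarily equivalent to $\bigoplus_i B(H_i)\otimes I_{n_i}$ with every $n_i$ finite.
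\end{enumerate}
\end{corollary}

\begin{proof}
In (1), $P_nWP_n\in\W\cap\K$ tends weak$^*$ to $W$ for each $W\in\W$. Item (2) is immediate. In (3), if the compact elements of $\mathcal M$ are weak$^*$ dense, they form a non-degenerate C$^*$-algebra of compact operators. Such an algebra is unitarily equivalent to a $c_0$-sum of algebras $K(H_i)\otimes I_{n_i}$ with $n_i$ finite \cite[Section 1.4]{Arv}, and we take weak$^*$ closures. The converse is clear.
\end{proof}

\subsection{Moments of spectral subspaces}

Beyond the range of Theorem \ref{range}, spectral subspaces take the place of eigenspaces. For $0<\eps<\|A\|$, let $S_\pm(\eps)$ be the spectral subspace of $\pm A$ for the interval $[\|A\|-\eps,\|A\|]$. Define
\[
\Gamma_\eps=\co\big(m_{S_+(\eps)}\cup-m_{S_-(\eps)}\big)\neq\emptyset,\qquad r(\eps)=\inf_{f\in\Gamma_\eps}\|f\|\in[0,1].
\]

\begin{theorem}\label{quant}
For every $\W$, every non-zero $A\in\B$ and every $0<\eps<\|A\|$,
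\[
\frac\eps2\Big(1-\sqrt{1-r(\eps)^2}\Big)\le\|A\|-\delta(A)\le\eps+2\|A\|\,r(\eps).
\]
In particular, $A$ is minimal if and only if $r(\eps)=0$ for all such $\eps$.
\end{theorem}

\begin{proof}
Write $r=r(\eps)$. Each $f\in\Gamma_\eps$ is $\Phi(X)$ for some $X$ with $\|X\|_1=1$ and $\tr(XA)\ge\|A\|-\eps$. If $W\in\W$ makes $A+W$ minimal, then $\|W\|\le2\|A\|$. So
\[
\delta(A)\ge\tr\big(X(A+W)\big)\ge\|A\|-\eps-2\|A\|\,\|f\|,
\]
which gives the upper bound.

For the lower bound we may assume $r=\cos\alpha$ with $0\le\alpha<\pi/2$. Separating $\Gamma_\eps$ from the open ball of radius $r$ in $\W_*$, we find $W\in\W$ with $\|W\|=1$ and $\pm\langle Wu,u\rangle\ge r$ for all unit vectors $u\in S_\pm(\eps)$. Let $P$ be the projection onto $S_+(\eps)$. We claim that
\begin{equation}\label{angle}
2P-I-rW\le(\sin\alpha)\,I .
\end{equation}

For a unit vector $\xi$, define $\beta(\xi)\in[0,\pi/2]$ by $\cos2\beta(\xi)=\langle W\xi,\xi\rangle$. Consider the isometry
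\[
\xi\mapsto\Big(\big(\tfrac{I+W}2\big)^{1/2}\xi,\ \big(\tfrac{I-W}2\big)^{1/2}\xi\Big)\in H\oplus H .
\]
Then $\beta(\xi)$ is the angle between the image of $\xi$ and $H\oplus0$. So $\beta$ is $1$-Lipschitz for the angular metric of the unit sphere.

Write $\|P\xi\|=\cos\theta$ with $0\le\theta\le\pi/2$, so that $\langle(2P-I)\xi,\xi\rangle=\cos2\theta$. If $\alpha+2\theta\ge\pi$, then $\cos2\theta\le-r$, and so $\langle(2P-I-rW)\xi,\xi\rangle\le0$. Otherwise put $u=P\xi/\|P\xi\|$. Then $2\beta(\xi)\le2\beta(u)+2\theta\le\alpha+2\theta<\pi$, and
\[
\langle(2P-I-rW)\xi,\xi\rangle\le\cos2\theta-\cos\alpha\cos(\alpha+2\theta)=\sin\alpha\,\sin(\alpha+2\theta).
\]
This proves \eqref{angle}.

The spectral theorem gives $A\le(\|A\|-\frac\eps2)I+\frac\eps2(2P-I)$. Together with \eqref{angle}, this yields
\[
A-\tfrac{\eps r}2W\le\Big(\|A\|-\tfrac\eps2(1-\sin\alpha)\Big)I .
\]
The same argument applies to $-A$ and $-W$. Hence $\delta(A)\le\|A\|-\frac\eps2(1-\sin\alpha)$.
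\end{proof}

\begin{remark}
The lower bound is optimal. Let $0<\eps<\eta<1$, $0\le r\le1$ and $s=\sqrt{1-r^2}$. On $P_2H$ take
\[
A=\begin{pmatrix}1&0\\0&1-\eta\end{pmatrix},\qquad\W=\R\begin{pmatrix}r&s\\s&-r\end{pmatrix}.
\]
Then $r(\eps)=r$ and $\delta(A)=1-\frac\eta2+\min_t\big(\frac{\eta^2}4-\eta rt+t^2\big)^{1/2}=1-\frac\eta2(1-s)$. Now let $\eta$ decrease to $\eps$.
\end{remark}

\section{Minimizing diagonals for generic compact self-adjoint operators}\label{sec:gen}

From now on $\W=\D$, so $\W_\perp$ consists of the elements of $\B_1$ with zero diagonal. If $D\in\D$ and $K+D$ is minimal, we call $D$ a \emph{minimizing diagonal} and $K+D$ a \emph{minimal representative} of $K$. We identify the space $M_n^h$ of Hermitian $n\times n$ matrices with $P_n\B P_n$.

\begin{lemma}\label{basic}
Let $K\in\K\setminus\D$.
\begin{enumerate}
\item $K$ has a witness. If $X$ is a witness and $Xe_j\neq0$, then all minimal representatives of $K$ have the same $(j,j)$ entry.
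\item If $K\in M_n^h$, then $M_n^h$ contains a minimal representative and all the witnesses of $K$.
\item Let $K_i\to K$ in $\K\setminus\D$, and let $A_i$ and $X_i$ be a minimal representative and a witness of $K_i$. Along a subsequence, $A_i$ converges strongly to a minimal representative of $K$, and $X_i$ converges in $\sigma(\B_1,\K)$ to a witness of $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Existence follows from Theorem \ref{char} and Lemma \ref{compl}. If $A$ and $A'$ are minimal representatives, Lemma \ref{compl} c) gives $X(A-A')=0$. Apply this to $e_j$.

(2) If $A$ is a minimal representative, so is $P_nAP_n$. Now use Lemma \ref{compl} b).

(3) The diagonals $A_i-K_i$ are uniformly bounded, so a subsequence converges entrywise, and hence strongly. The corresponding limit $A\in K+\D$ of $A_i$ has $\|A\|\le\lim\delta(K_i)=\delta(K)$. Along a further subsequence, $X_i$ has a $\sigma(\B_1,\K)$-limit $X$. It has zero diagonal, $\|X\|_1\le1$ and $\tr(XK)=\lim\tr(X_iK_i)=\delta(K)$.
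\end{proof}

The next two results perturb a witness first, and then build a nearby minimal matrix around it.

\begin{lemma}\label{move}
Let $B\in M_N^h$ with $\|B\|=1$. For $0<t<1$, let $U_t,V_t$ be non-zero matrices with $N$ rows such that $U_t^*V_t=0$ and corresponding rows of $U_t$ and $V_t$ have equal norms. Suppose that, as $t\to0$, the projections onto $\ran U_t$ and $\ran V_t$ converge to projections $Q^+$ and $Q^-$ with $BQ^\pm=\pm Q^\pm$.

Then there are minimal matrices $B_t\in M_N^h$ of norm one, tending to $B$, whose eigenspaces for $1$ and $-1$ are $\ran U_t$ and $\ran V_t$. Moreover, $U_tU_t^*-V_tV_t^*$ is a positive multiple of a witness of $B_t$.
\end{lemma}

\begin{proof}
Call the two range projections $Q_t^+$ and $Q_t^-$. Put $R_t=I_N-Q_t^+-Q_t^-$ and
\[
B_t=Q_t^+-Q_t^-+(1-t)R_tBR_t .
\]
This matrix has norm one and the stated eigenspaces. It tends to $B$ because $BQ^\pm=\pm Q^\pm$. The matrix $U_tU_t^*-V_tV_t^*$ has zero diagonal, and its positive and negative parts are $U_tU_t^*$ and $V_tV_t^*$. Lemma \ref{compl} finishes the proof.
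\end{proof}

\begin{proposition}\label{approx}
Let $B\in M_n^h$ be minimal with $\|B\|=1$.
\begin{enumerate}
\item Suppose that $B$ has a witness $X$ with $Xe_j=0$ for at least two indices $j\le n$. Then $B$ is a limit of minimal matrices of norm one in $M_n^h$, each having a witness $X'$ with $X'e_j\ne0$ for all $j\le n$.
\item For every $k\in\N$ there is $N>n$ such that $B\oplus I_{N-n}$ is a limit of minimal matrices of norm one in $M_N^h$, each having a unique witness $X'$, with $\rank (X')^+\ge k$.
\end{enumerate}
\end{proposition}

\begin{proof}
A witness $X$ of $B$ lies in $M_n^h$ and has trace zero. So we can write $X^+=UU^*$ and $X^-=VV^*$, where $U$ and $V$ are injective matrices of sizes $n\times p$ and $n\times q$, with $p,q\ge1$. Then $U^*V=0$, $BU=U$, $BV=-V$, and corresponding rows of $U$ and $V$ have equal norms. We will use that the range projection is continuous on the set of injective matrices.

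(1) Let $\Lambda=\{j\le n:Xe_j=0\}$. This is the set of zero rows of $U$, and also of $V$. Since $|\Lambda|\ge2$, there are orthogonal vectors $a,b\in\C^n$ whose entries have modulus one on $\Lambda$ and vanish elsewhere: take ones for $a$, and the $|\Lambda|$-th roots of unity for $b$. Form $U_t$ by adding $ta$ to the first column of $U$, and $V_t$ by adding $tb$ to the first column of $V$. Lemma \ref{move} applies. The resulting witness $X'$ has $|X'|_{jj}>0$, and hence $X'e_j\neq0$, for all $j\le n$.

(2) Choose $X$ to be an extreme point of the compact convex set of witnesses of $B$. As for extreme correlation matrices \cite{LT}, extremality gives the following implication for $F\in M_p^h$ and $G\in M_q^h$:
\begin{equation}\label{extreme}
\Diag(UFU^*-VGV^*)=0\ \Longrightarrow\ (F,G)\in\R\,(I_p,I_q).
\end{equation}
Indeed, after subtracting a multiple of $(I_p,I_q)$ we may assume that $\tr(UFU^*+VGV^*)=0$. By Lemma \ref{compl}, both matrices $X\pm s(UFU^*-VGV^*)$ are then witnesses for small $s>0$. Hence $UFU^*=VGV^*$. Since $U$ and $V$ are injective with orthogonal ranges, $F=0$ and $G=0$.

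Choose unit row vectors $u_1,\dots,u_m\in\C^{p+k}$ such that the matrices $u_i^*u_i$ span $M_{p+k}^h$. The matrix with these rows is injective. Write it as $(L_1\ L_2)$, where $L_1$ has $p$ columns and $L_2$ has $k$ columns. Let $L_3$ be any $m\times q$ matrix with unit rows. Put $N=n+2m$ and
\[
U_t=\begin{pmatrix}U&0\\ tL_1&tL_2\\ tL_1&tL_2\end{pmatrix},\qquad
V_t=\begin{pmatrix}V\\ tL_3\\ -tL_3\end{pmatrix}.
\]
Then $U_t^*V_t=0$, and corresponding rows have equal norms. Dividing the last $k$ columns of $U_t$ by $t$ does not change its range. After this division, the two matrices converge to
\[
\begin{pmatrix}U&0\\ 0&L_2\\ 0&L_2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}V\\0\\0\end{pmatrix}.
\]
These limits are injective, and their ranges lie in the eigenspaces of $B\oplus I_{2m}$ for $1$ and $-1$. So Lemma \ref{move} provides minimal matrices $B_t\to B\oplus I_{2m}$.

By Lemma \ref{compl}, any witness of $B_t$ has the form $U_tFU_t^*-V_tGV_t^*$ with $F\in M_{p+k}^h$ and $G\in M_q^h$. Its first $n$ diagonal entries vanish. So \eqref{extreme}, applied to the upper left corner of $F$ and to $G$, gives $G=cI_q$ for some $c\in\R$. The next $m$ diagonal entries give $u_iFu_i^*=c$ for all $i$, whence $F=cI_{p+k}$. The normalization determines $c>0$. Thus the witness is unique, and its positive part has rank $p+k$.
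\end{proof}

Let $\E$ be a real Banach space, continuously included in $\K$, that contains $\bigcup_nM_n^h$ as a dense subspace. Examples are $\K$ itself, the self-adjoint parts of the Schatten classes, and weighted $\ell^1$ spaces of matrices with arbitrarily fast decay. Item (3) below is modelled on Simon's theorem on generic singular continuous spectrum \cite{Simon}, although the proof does not use that theorem.

\begin{theorem}\label{generic}
There is a dense $G_\delta$ subset of $\E$ whose elements $K$ are not diagonal, have exactly one minimizing diagonal $D$ and exactly one witness $X$, and satisfy the following, where $A=K+D$.
\begin{enumerate}
\item The entries of $D$ accumulate at every point of $[-\|A\|,\|A\|]$. In particular, $D$ is not compact and $\sigma(A)=[-\|A\|,\|A\|]$.
\item $X^+$ and $X^-$ have infinite rank, and $\pm\|A\|$ are eigenvalues of $A$ of infinite multiplicity. The set $m_{S_+}\cap m_{S_-}$ is a single point. For neither sign is this point a finite convex combination of sequences $(|v_j|^2)_j$ with $v\in S_\pm$ and $\|v\|=1$.
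\item The restriction of $A$ to $(S_+\oplus S_-)^\perp$ has purely singular continuous spectrum.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $\E\setminus\D$ is open, and the non-diagonal finite matrices are dense in $\E$. Let $K\in M_n^h$ be such a matrix. By Lemma \ref{basic}(2), it has a minimal representative $\delta(K)B$ with $B\in M_n^h$ and $\|B\|=1$. Given a real diagonal matrix $\Delta$ of size $N-n$ and a minimal $B'\in M_N^h$ of norm one, put
\begin{equation}\label{transfer}
K'=K+\delta(K)\,(B'-B\oplus\Delta).
\end{equation}
Then $\delta(K)B'$ is a minimal representative of $K'$. For fixed $N$ and $\Delta$, we have $K'\to K$ in $\E$ as $B'\to B\oplus\Delta$, because all norms on $M_N^h$ are equivalent.

\smallskip
\emph{Step 1: the rank of the witnesses.} Let $\mathcal R_k$ be the set of $K\in\E\setminus\D$ all of whose witnesses satisfy $\rank X^+\ge k$. This inequality says that $X$ is positive definite on some $k$-dimensional subspace, which is a $\sigma(\B_1,\K)$-open condition. So $\mathcal R_k$ is open by Lemma \ref{basic}(3). It is dense by Proposition \ref{approx}(2) and \eqref{transfer}.

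\smallskip
\emph{Step 2: open conditions on the minimal representatives.} For a contraction $T\in\B$, let $\mu_j^T$ be its spectral measure at $e_j$. Fix $k\in\N$ and consider the following conditions.
\begin{enumerate}
\item[(i)] Each point of $[-1,1]$ is at distance less than $1/k$ from some $T_{jj}$ with $j>k$.
\item[(ii)] $\mu_j^T(\{\lambda\})<1/k$ whenever $j\le k$ and $|\lambda|\le1-1/k$.
\item[(iii)] Some open set $O\subset\R$ of Lebesgue measure less than $1/k$ satisfies $\mu_j^T(O)>1-1/k$ for all $j\le k$.
\end{enumerate}
Suppose that contractions $T_i\in\B$ converge strongly to $T$. Then each of these conditions passes from $T$ to $T_i$ for large $i$. For (i), take a finite subcover of $[-1,1]$. For (iii), use that $\mu_j^{T_i}\to\mu_j^T$ weakly. For (ii), suppose that $\mu_j^{T_i}(\{\lambda_i\})\ge1/k$ and $\lambda_i\to\lambda$ along a subsequence. Then every closed neighbourhood of $\lambda$ has $\mu_j^T$-measure at least $1/k$, so $\mu_j^T(\{\lambda\})\ge1/k$.

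Let $\mathcal O_k$ be the set of $K\in\E\setminus\D$ such that $A/\delta(K)$ satisfies (i)--(iii) for every minimal representative $A$, and such that
\begin{enumerate}
\item[(iv)] $|A_{jj}-A'_{jj}|<1/k$ for all $j\le k$ and all minimal representatives $A,A'$.
\end{enumerate}
By Lemma \ref{basic}(3), $\mathcal O_k$ is open.

\smallskip
\emph{Step 3: $\mathcal O_k$ is dense.} Take $K$ and $B$ as at the start of the proof, with $n\ge k$, and fix $m>nk$. Choose a finite real diagonal contraction $\Delta$ whose entries include the numbers $l/k$, for $l=-k,\dots,k$, and at least $m$ copies of each eigenvalue of the matrix $B$ in $(-1,1)$. The matrix $C=B\oplus\Delta\in M_N^h$ is minimal of norm one. It has a witness $X\in M_n^h$, and $N\ge n+2$.

Let $\lambda\in(-1,1)$ be an eigenvalue of $B$. The eigenspace of $C$ for $\lambda$ in $\C^N$ has an orthonormal basis $g_1,\dots,g_d$ with $d\ge m$, in which at most $n$ vectors lie in $P_nH$ and the others are orthogonal to $P_nH$. Replace it by the orthonormal basis
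\[
h_l=\frac1{\sqrt d}\sum_{\nu=1}^de^{2\pi i\,l\nu/d}g_\nu,\qquad l=1,\dots,d .
\]
Then $\|P_nh_l\|^2\le n/m<1/k$. Eigenvectors of $C$ for its other eigenvalues in $(-1,1)$ are orthogonal to $P_nH$. So the spectral subspace of $C$ for $(-1,1)$ in $\C^N$ has an orthonormal basis of eigenvectors $h$ with $\|P_nh\|^2<1/k$.

Keep these eigenvectors, and move their eigenvalues slightly within $(-1,1)$ so that they become distinct. The new matrix $C'$ has the same eigenspaces for $\pm1$ as $C$. By Lemma \ref{compl} it is minimal, with witness $X$. It satisfies (ii), and it satisfies (i) using only indices $j\le N$.

By Proposition \ref{approx}(1), arbitrarily close to $C'$ there is a minimal $B'\in M_N^h$ of norm one that keeps these two properties and has a witness $X'$ with $X'e_j\ne0$ for all $j\le N$. Define $K'$ by \eqref{transfer}. By Lemma \ref{basic}(1), every minimal representative of $K'$ has the form $\delta(K)(B'\oplus D')$, with $D'$ diagonal on $(P_NH)^\perp$. This gives (i) and (iv). For $j\le k$, the spectral measures of $B'\oplus D'$ at $e_j$ are those of $B'$. They satisfy (ii), and they satisfy (iii) because they are finitely supported. So $K'\in\mathcal O_k$, and $K'$ can be taken arbitrarily close to $K$.

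\smallskip
\emph{Step 4: conclusion.} Mazur's theorem states that a continuous convex function on a separable Banach space has a unique subgradient at each point of a dense $G_\delta$ set (see \cite[Chapter 1]{Phe}). Let $\mathcal G_0\subset\E$ be such a set for the function $\delta$. Every witness of $K$ is a subgradient of $\delta$ at $K$, and distinct witnesses differ on some finite matrix. So each non-diagonal $K\in\mathcal G_0$ has a unique witness. By Baire's theorem,
\[
\mathcal G=\mathcal G_0\cap\bigcap_{k\ge1}\big(\mathcal R_k\cap(-\mathcal R_k)\cap\mathcal O_k\big)
\]
is a dense $G_\delta$ set. Let $K\in\mathcal G$. By (iv), its minimizing diagonal $D$ is unique.

Item (1) follows from (i), since $K_{jj}\to0$ and $\sigma_e(A)=\sigma_e(D)$.

By Step 1, applied to $K$ and $-K$, both $X^+$ and $X^-$ have infinite rank. Their ranges lie in $S_+$ and $S_-$. Suppose that $Y,Z$ are positive operators of trace one, with ranges in $S_+,S_-$ and with $\Diag Y=\Diag Z$. Then $(Y-Z)/2$ is a witness, so $Y=2X^+$ and $Z=2X^-$. This proves (2).

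Finally, (ii) shows that no spectral measure of $A$ at a basis vector has an atom in $(-\|A\|,\|A\|)$. By (iii), none has an absolutely continuous part. This proves (3).
\end{proof}

\begin{corollary}
The operators in $\E$ that have a compact minimizing diagonal form a dense meagre set.
\end{corollary}

\begin{proof}
This set contains the finite matrices and is disjoint from $\mathcal G$.
\end{proof}

\begin{remark}
Besides the five conditions of Theorem \ref{char}, \cite[Theorem 6]{BV24} lists one phrased in terms of matrices of sizes $\dim S_{\max}$ and $\dim S_{\min}$. By Theorem \ref{generic}(2), both dimensions are infinite for the minimal representative of a generic compact operator. That condition is therefore not included here.
\end{remark}

\end{document}
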